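\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ZF{\mathsf{ZF}}
\newcommand\ZFC{\mathsf{ZFC}}
\newcommand\DC{\mathsf{DC}}
\newcommand\CH{\mathsf{CH}}
\newcommand\I{\mathbb{I}}
\newcommand\PP{\mathbb{P}}
\newcommand\CC{\mathbb{C}}
\newcommand\TT{\mathbb{T}}
\newcommand\SSS{\mathbb{S}}
\newcommand\Q{\mathbb{Q}}
\newcommand\fin{\operatorname{fin}}
\newcommand\HOD{\mathrm{HOD}}
\newcommand\restr{\mathbin{\upharpoonright}}
\newcommand\card[1]{\lvert#1\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Machine learning and the Axiom of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\itshape
Whether the finite subsets of the unit interval can be learned depends on the
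size of the continuum, and the best compression scheme for this problem exists
precisely when the Continuum Hypothesis holds. Both statements presuppose the
Axiom of Choice.

This note shows that, with only Dependent Choice, the best scheme can exist
while the Continuum Hypothesis fails and every well-orderable set of reals is
countable. It also determines how the size of a scheme is related to the alephs
below the continuum, and it gives a model of $\ZF$ with a Borel measurable
learning function.
\end{quote}

\section*{Introduction}

Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff proved in~\cite{BD} that
the family of finite subsets of the unit interval is learnable if and only if
$2^{\aleph_0}<\aleph_\omega$. Hart~\cite{Hart} traced this back to the
decomposition theorem of Kuratowski~\cite{Kur}, and he showed that no learning
function is Borel measurable. He also identified two appeals to the Axiom of
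Choice in the construction: the interval is well-ordered, and after that a short
well-order is selected for each initial segment.

Are these appeals necessary? There is a good reason to expect so. A Vitali set
or a Hamel basis exists whatever the size of the continuum, but the objects at
hand \emph{measure} that size. The first case is Sierpi\'nski's
theorem~\cite{Sie}: the cube is the union of three sets, each finite on all
lines parallel to one of the axes, if and only if $2^{\aleph_0}=\aleph_1$. The
proof turns such a decomposition into an enumeration of the interval.

That proof needs $\aleph_1$ points to start from, and the main result of this
note is that the decomposition need not supply them.

Section~\ref{sec.problem} states the results, and Section~\ref{sec.ZF} contains
what can be proved without choice. The main construction is in
Section~\ref{sec.main}. Larger schemes are treated in Section~\ref{sec.larger},
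and Section~\ref{sec.Borel} returns to Borel measurability. The background on
forcing and ordinal definability can be found in~\cite{Jech}.

\section{The problem and the results}\label{sec.problem}

In this section and the next we work in~$\ZF$. We write $\I$ for the unit
interval, $\fin X$ for the family of finite subsets of~$X$, and $[X]^d$ for the
family of its $d$-element subsets. The Principle of Dependent Choice is denoted
by~$\DC$.

\subsection{Learning functions and schemes}

A \emph{learning function} for $\fin\I$ is a map
$\Lambda:\bigcup_m\I^m\to\fin\I$ such that for all $\varepsilon,\delta>0$ there
is an $m\ge1$ with
$$
\Pr_{S\sim P^m}\bigl[P(\Lambda(S))\le1-\varepsilon\bigr]\le\delta
$$
for every finitely supported probability distribution~$P$ on~$\I$. This is the
EMX learning of~\cite{BD}. Its combinatorial counterpart is the following.

\begin{definition}
A \emph{scheme of size $d$} on a set $X$ is a map $\eta:[X]^d\to\fin X$ such
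that every $A\in[X]^{d+1}$ has a point $x$ with $x\in\eta(A\setminus\{x\})$.
\end{definition}

After replacing $\eta(B)$ by $B\cup\eta(B)$ this is a $(d+1)\to d$ monotone
compression scheme. For an arbitrary finite set $B$ we put
$$
\eta^*(B)=B\cup\bigcup\{\eta(B'):B'\in[B]^d\}.
$$
Every finite set $A$ with more than $d$ points has a point~$x$ in
$\eta^*(A\setminus\{x\})$, so a scheme of size~$d$ yields schemes of all larger
sizes.

The next lemma comes from \cite{BD} and~\cite{Hart}. We include a proof to make
it plain that no choice is involved.

\begin{lemma}\label{lem.translate}
There is a scheme of size $d$ on $\I$ if and only if $\I^{d+1}$ is the union of
sets $A_0$, \dots, $A_d$ such that $A_i$ is finite on every line parallel to the
$i$th axis. There is a scheme of some size on $\I$ if and only if $\fin\I$ has a
learning function.
\end{lemma}

\begin{proof}
Given $\eta$ let $A_i=\{x:x_i\in\eta^*(\{x_j:j\ne i\})\}$. Given the sets~$A_i$
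let $\eta(B)$ consist of all $y$ such that, for some~$i$, inserting~$y$ at
place~$i$ in some enumeration of~$B$ produces a point of~$A_i$.

Let $\eta$ be a scheme of size~$d$; clearly $d\ge1$. Let
$\Lambda(x_1,\dots,x_m)$ be the result of applying~$\eta^*$ to
$\{x_1,\dots,x_m\}$ $m$~times. From any set $\{x_0,\dots,x_m\}$ we can delete
points, one at a time, until at most~$d$ remain, in such a way that $m$
applications of~$\eta^*$ recover the whole set. So there are at most~$d$
indices~$i$ with $x_i\notin\Lambda(\langle x_j:j\ne i\rangle)$. By symmetry the
expectation of $1-P(\Lambda(S))$ is at most $d/(m+1)$, and Markov's inequality
shows that $\Lambda$ is a learning function.

Conversely, let $\Lambda$ and $m$ work for $\varepsilon=\delta=\frac13$, and put
$\eta(B)=\bigcup\{\Lambda(S):S\in B^m\}$ for $B\in[\I]^{2m-1}$. If a
$2m$-element set~$A$ showed that $\eta$ is not a scheme then, for the uniform
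distribution on~$A$, every $S\in A^m$ would have $P(\Lambda(S))\le\frac12$.
\end{proof}

In this language Kuratowski's theorem reads as follows; see
\cite{Kur,BD,Hart}.

\begin{theorem}[$\ZFC$]\label{thm.Kur}
A set $X$ has a scheme of size $d$ if and only if $\card X<\aleph_d$.
\end{theorem}

\subsection{The results}

Without choice the Continuum Hypothesis has two forms. One says that
$\card\I=\aleph_1$; the weaker one says that every uncountable subset of~$\I$ is
equinumerous with~$\I$. Sierpi\'nski's decomposition implies neither.

\begin{theorem}\label{thm.main}
If $\ZFC$ is consistent with an inaccessible cardinal then $\ZF+\DC$ is
consistent with the conjunction of the following statements.
\begin{enumerate}
\item[(a)] There is a scheme of size $2$ on $\I$. Hence the cube has a
      Sierpi\'nski decomposition and $\fin\I$ has a learning function.
\item[(b)] Every well-orderable subset of $\I$ is countable.
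\item[(c)] There is no Vitali set, no Hamel basis for the real line, and no free
      ultrafilter on~$\omega$.
\item[(d)] Some uncountable subset of $\I$ is not equinumerous with $\I$.
\end{enumerate}
Conversely, if $\ZF+\DC$ and~(a) hold and $\I$ cannot be well-ordered, then
$\omega_1$ is inaccessible in~$L$.
\end{theorem}

By (b) one cannot even select an enumeration of each countable ordinal in this
model. So both uses of choice mentioned in the introduction are unavailable.

To describe the general situation let $d$ be the least size of a scheme on~$\I$,
and let $\aleph_h$ be the least aleph that does not embed in~$\I$. In $\ZFC$
Theorem~\ref{thm.Kur} says that $d=h$ whenever either is finite. Exactly one
inequality survives.

\begin{theorem}\label{thm.class}
\leavevmode
\begin{enumerate}
\item[(1)] In $\ZF$, if $\I$ has a scheme then $d\ge2$ and $1\le h\le d$.
      If $h=d$ then $\card\I=\aleph_{d-1}$. If $h=d-1$ then $\I$ cannot be
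      mapped onto~$\omega_d$.
\item[(2)] Every pair of integers with $d\ge2$ and $1\le h\le d$ occurs in a
      model of $\ZF+\DC$, in which $\I$ cannot be well-ordered if $h<d$.
      If $h\le d-2$ then one can also have $\I$ map onto~$\omega_\gamma$, for any
      ordinal~$\gamma$ given in advance.
\end{enumerate}
Part (2) requires an inaccessible cardinal when $h=1$, and only then.
\end{theorem}

So $\fin\I$ may be learnable even though $\I$ maps onto $\omega_{\omega+1}$.
Finally, the impossibility of Borel learning is itself a consequence of choice.

\begin{theorem}\label{thm.Borel}
If $\ZF$ is consistent then it is consistent with (a)--(d) together with the
existence of a Borel measurable learning function for $\fin\I$.
\end{theorem}

Many consequences of a well-order of the reals are known not to imply one in
$\ZF+\DC$; see \cite{BCSWY,HS,Fat} for Hamel bases, transcendence bases and
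partitions of space into circles. Two lines of work come closer to ours.
Andretta and Notaro~\cite{AN} obtain a $\Sigma^1_2$ decomposition of
four-dimensional space, hence a scheme of size~$3$, when the degrees of
constructibility are linearly ordered, as they are in the iterated Sacks model.
Larson and Zapletal \cite[Chapter~8]{LZ} add set mappings without large free
sets to Solovay's model by balanced forcing, and I use their idea in
Section~\ref{sec.generic}.

Neither method reaches size~$2$. T\"ornquist and Weiss~\cite{TW} proved that a
$\Sigma^1_2$ decomposition of three-dimensional space makes all reals
constructible, and the obstacle to balanced forcing is explained in
Section~\ref{sec.remains}.

\section{What survives of Kuratowski's theorem}\label{sec.ZF}

The classical argument goes through for as long as a well-ordered set of
auxiliary points is at hand.

\begin{lemma}\label{lem.extra}
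Let $\eta$ be a scheme of size $d$ on $X$, let $k<d$, and let $W\subseteq X$
have cardinality~$\aleph_k$. For every $A\in[X\setminus W]^{d-k}$ there are
$x\in A$ and $E\in[W]^{k+1}$ with
$x\in\eta\bigl((A\setminus\{x\})\cup E\bigr)$.
\end{lemma}

\begin{proof}
If not then $E\mapsto W\cap\eta(A\cup E)$ is a scheme of size~$k$ on~$W$. Copy
it to a scheme~$\theta$ on~$\omega_k$. The inner model $L[\theta]$ satisfies
$\ZFC$, and there our $\omega_k$ has cardinality at least~$\aleph_k$. This
contradicts Theorem~\ref{thm.Kur}.
\end{proof}

\begin{definition}
An \emph{$\omega_k$-chain} on $X$ is a map $e:X\times\omega_k\to X$ such that
the sets $e[x]=\{e(x,\xi):\xi<\omega_k\}$ are linearly ordered by inclusion and
$x\in e[x]$ for all~$x$.
\end{definition}

Each \emph{point} carries an enumeration of a member of the chain. Different
points may enumerate the same member in different ways, and none of these
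enumerations is preferred.

\begin{proposition}\label{prop.chain}
\leavevmode
\begin{enumerate}
\item[(i)] If $\I$ has a scheme of size $k+2$ and $\omega_k$ embeds in $\I$ then
      $\I$ has an $\omega_k$-chain.
\item[(ii)] If $\I$ has an $\omega_k$-chain and $\omega_k$ has a scheme of size
      $k+1$ then $\I$ has a scheme of size $k+2$.
\end{enumerate}
In particular $\I$ has a scheme of size $2$ if and only if it has an
$\omega$-chain.
\end{proposition}

\begin{proof}
(i) Let $W\subseteq\I$ have cardinality $\aleph_k$ and put
$C(x)=\bigcup\{\eta^*(E\cup\{x\}):E\in[W]^{k+1}\}$. This set contains
$W\cup\{x\}$, so Lemma~\ref{lem.extra} gives $x\in C(y)$ or $y\in C(x)$ for all
$x$ and~$y$. Therefore the closures of the singletons under~$C$ are linearly
ordered by inclusion. Finite subsets of~$\I$ can be listed in increasing order,
and $\omega_k^{<\omega}$ has cardinality~$\aleph_k$. So one enumeration of~$W$
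determines enumerations of all these closures.

(ii) Taking least preimages embeds $e[x]$ in $\omega_k$. Thus one scheme
on~$\omega_k$ induces a scheme $\theta_x$ of size $k+1$ on every~$e[x]$. Let
$\eta(B)$ be the union of the sets $\theta_x(B\setminus\{x\})$, where $x\in B$
and $B\subseteq e[x]$. Given $A\in[\I]^{k+3}$ take $x\in A$ with $e[x]$ largest.
Then $A\subseteq e[x]$, and some $y\in A\setminus\{x\}$ belongs to
$\theta_x(A\setminus\{x,y\})\subseteq\eta(A\setminus\{y\})$.

For the last statement note that $\{n\}\mapsto\{0,\dots,n\}$ is a scheme
on~$\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.class}(1)]
Clearly $d\ge1$ and $h\ge1$. Suppose $W\subseteq\I$ has
cardinality~$\aleph_{d-1}$. By Lemma~\ref{lem.extra} the finite sets $\eta(E)$
with $E\in[W]^d$ cover $\I\setminus W$. As $\I$ is linearly ordered we get
$\card\I=\aleph_{d-1}$. This proves that $h\le d$ and settles the case $h=d$.
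It also excludes $d=1$, because $\I$ is uncountable.

Let $h=d-1$, so that $\I$ has an $\omega_{d-2}$-chain $e$. Write
$\lambda=\omega_{d-1}$ and $\mu=\omega_d$, and suppose $f$ maps $\I$ onto~$\mu$.
The sets $f[e[x]]$ form a chain that covers~$\mu$, and each has order type less
than~$\lambda$. Put $\alpha\sqsubseteq\beta$ if each of these sets that
contains~$\beta$ contains~$\alpha$. This is a total preorder on~$\mu$. In
$L[\sqsubseteq]$ every set $\{\alpha:\alpha\sqsubseteq\beta\}$ has cardinality
less than~$\lambda$. Hence the subset~$\lambda$ is $\sqsubseteq$-cofinal, and
$\card\mu\le\lambda$ holds in that model, which is absurd.
\end{proof}

Specker~\cite{Spe} showed that if $\omega_1$ is regular and does not embed in
the reals then it is inaccessible in~$L$. So under $\DC$ the case $h=1$ requires
an inaccessible cardinal. If $d=2$ and $\I$ cannot be well-ordered then $h=1$,
and this proves the last sentence of Theorem~\ref{thm.main}.

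\section{A decomposition without a well-order}\label{sec.main}

From now on a \emph{real} is a subset of $\omega$, identified with its
characteristic function. A fixed definable bijection carries everything over
to~$\I$.

Our models have the form $\HOD(D,a)$, where $D$ is a set of reals, definable
from~$a$, in a model of~$\ZFC$. This is the class of sets that are hereditarily
definable from ordinals, finitely many members of~$D$, and~$a$. It is an inner
model of~$\ZF$. If $D$ consists of all reals then it satisfies~$\DC$, by the
usual argument that codes countably many real parameters into one; see
\cite{Sol} and~\cite{Jech}.

The plan is to add an $\omega$-chain by finite approximations. The generic
enumerations are new reals and need enumerations of their own, so we must
iterate. Symmetry cannot be maintained over every stage, because from a real~$x$
one defines the real that codes $e(x,\cdot)$, and so on. It is recovered at the
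stages where the iteration has dealt with all the reals it has created. The
general idea of carrying automorphisms along an iteration is well known;
see~\cite{Kar}.

\subsection{The forcing}

We work in $L$ and fix an uncountable limit cardinal~$\kappa$. Let $\Gamma$ be
the group of functions~$\pi$ on~$\kappa$ whose values are finite or cofinite
subsets of~$\omega$, with $\pi(\beta)=\emptyset$ for all but finitely
many~$\beta$. The operation is pointwise symmetric difference. Let $\Gamma_0$ be
the subgroup of those~$\pi$ whose values are all finite.

A \emph{real $\PP$-name} is a subset of $\{\check n:n\in\omega\}\times\PP$. By
recursion we define partial orders $\PP_\alpha$ for $\alpha\le\kappa$, an action
of~$\Gamma$ on each of them, and sets $\Delta_\beta$ of real $\PP_\beta$-names
for $\beta<\kappa$.

There are two kinds of \emph{entries of stage $\beta$}:
\begin{itemize}
\item triples $(\beta,n,i)$ with $n\in\omega$ and $i\in2$, to be read as
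      `$c_\beta(n)=i$';
\item quadruples $(\beta,\tau,n,\sigma)$ with $n\in\omega$ and
      $\tau,\sigma\in\Delta_\beta$, to be read as `$e(\tau,n)=\sigma$'.
\end{itemize}
We call $\tau$ the \emph{subject} of such a quadruple. Conditions are finite
sets of entries, and a stronger condition is a larger set. We write
$p\restr\beta$ for the set of entries in~$p$ of stage less than~$\beta$.

Let $\PP_0=\{\emptyset\}$ and take unions at limits. A finite set $p$ of entries
of stage at most~$\beta$ belongs to $\PP_{\beta+1}$ if
$p\restr\beta\in\PP_\beta$ and
\begin{enumerate}
\item[(P1)] $p$ does not contain both $(\beta,n,0)$ and $(\beta,n,1)$, for
      any~$n$;
\item[(P2)] if $(\beta,\tau,n,\sigma)\in p$ then $p\restr\beta$ forces
      $\tau\ne\tau'$ for all $\tau'\in\bigcup_{\gamma<\beta}\Delta_\gamma$;
\item[(P3)] if $(\beta,\tau,n,\sigma)$ and $(\beta,\tau',n,\sigma')$ are in $p$
      then $p\restr\beta$ forces $\tau=\tau'\to\sigma=\sigma'$.
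\end{enumerate}
An induction on $\alpha$ shows that for $\beta\le\alpha$
\begin{equation}\label{eq.mix}
\text{if $p\in\PP_\alpha$ and $p\restr\beta\subseteq r\in\PP_\beta$ then
$r\cup p\in\PP_\alpha$.}
\end{equation}
So $\PP_\beta$ is a complete suborder of $\PP_\alpha$.

An element $\pi$ of $\Gamma$ acts on entries by
$$
\pi(\beta,n,i)=\bigl(\beta,n,i+\pi(\beta)(n)\bmod2\bigr)
\quad\text{and}\quad
\pi(\beta,\tau,n,\sigma)=(\beta,\pi\tau,n,\pi\sigma).
$$
Here $\pi\tau$ and $\pi\sigma$ come from the action on $\PP_\beta$, which has
been defined already. That action depends only on the restriction of~$\pi$
to~$\beta$, so the orbit of a $\PP_\beta$-name has cardinality at most
$\card\beta+\aleph_0$.

We choose the sets $\Delta_\beta$ so that
\begin{enumerate}
\item[(D1)] $\Delta_\beta$ is closed under $\Gamma$ and has cardinality at most
      $\card\beta+\aleph_0$; for $\gamma<\beta$ it includes $\Delta_\gamma$ and
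      contains the canonical name for~$c_\gamma$;
\item[(D2)] if $\lambda<\kappa$ is an infinite cardinal and $\alpha<\lambda^+$
      then every real $\PP_\alpha$-name is in $\Delta_\beta$ for some
      $\beta<\lambda^+$.
\end{enumerate}
This is ordinary bookkeeping. By (D1) we have $\card{\PP_\alpha}\le\lambda$ for
$\alpha<\lambda^+$, so there are at most $2^\lambda=\lambda^+$ real
$\PP_\alpha$-names. It suffices to add the orbit of one more name at each stage
in $[\lambda,\lambda^+)$. Since the sets $\Delta_\beta$ are closed
under~$\Gamma$, the symmetry lemma shows that $\Gamma$ preserves (P1)--(P3).
Thus it acts by automorphisms, and the recursion is complete.

Let $G$ be $\PP_\kappa$-generic over $L$ and put $G_\beta=G\cap\PP_\beta$. The
triples define reals~$c_\beta$, and $c_\beta\notin L[G_\beta]$ by density. We put
$$
D_\beta=\{\tau^G:\tau\in\Delta_\beta\},\qquad
D_{<\beta}=\bigcup_{\gamma<\beta}D_\gamma,\qquad D=D_{<\kappa},
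$$
and we let $e(\tau^G,n)=\sigma^G$ whenever $(\beta,\tau,n,\sigma)\in\bigcup G$.
The canonical names for~$e$ and for $\langle D_\beta:\beta<\kappa\rangle$ are
fixed by~$\Gamma$.

\begin{lemma}\label{lem.e}
The map $e$ is an $\omega$-chain on $D$, and $e[x]=D_\beta$ for
$x\in D_\beta\setminus D_{<\beta}$.
\end{lemma}

\begin{proof}
By (P2) the value of the subject determines the stage of a quadruple
in~$\bigcup G$. So $e$ is a function by~(P3), and $e[x]\subseteq D_\beta$.

Let $\tau\in\Delta_\beta$ and $n\in\omega$, and let $p$ be a condition such that
$p\restr\beta$ forces $\tau\notin D_{<\beta}$. By~\eqref{eq.mix} we may assume
that $p\restr\beta$ decides $\tau=\tau'$ for every
$(\beta,\tau',n,\sigma')\in p$. If one of these equalities is forced then $p$
gives $e(\tau,n)$ a value. Otherwise we can add $(\beta,\tau,n,\tau)$ to~$p$.
For any $\sigma\in\Delta_\beta$ we can also add $(\beta,\tau,n',\sigma)$, with
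$n'$ not yet used. The lemma follows by genericity.
\end{proof}

Let $Z$ be the set of uncountable successor cardinals of $L$ below $\kappa$. It
is unbounded in~$\kappa$.

\begin{lemma}\label{lem.cc}
If $\delta\in Z$ then $\delta$ is a cardinal in $L[G_\delta]$, and the set of
reals of $L[G_\delta]$ is~$D_{<\delta}$. If $\kappa$ is inaccessible in~$L$ then
$D$ is the set of all reals of $L[G]$.
\end{lemma}

\begin{proof}
Let $\delta\le\kappa$ be regular and uncountable in $L$, and let
$p_\xi\in\PP_\delta$ for $\xi<\delta$. For a limit ordinal~$\xi$ the condition
$p_\xi\restr\xi$ is in $\PP_\alpha$ for some $\alpha<\xi$. By the pressing-down
lemma, and because $\card{\PP_\alpha}<\delta$, the map
$\xi\mapsto p_\xi\restr\xi$ is constant on an unbounded set. Take $\xi<\zeta$ in
that set with $p_\xi\in\PP_\zeta$. Then $p_\xi\cup p_\zeta$ is a condition
by~\eqref{eq.mix}.

So $\PP_\delta$ has the $\delta$-chain condition. Hence $\delta$ remains a
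cardinal, and every real in $L[G_\delta]$ has a real $\PP_\alpha$-name for some
$\alpha<\delta$. Now apply~(D2).
\end{proof}

\subsection{Homogeneity}

The following lemma is the heart of the proof. Two conditions can disagree
about~$e$ only if they speak about the same real, and names for new reals can
always be forced apart.

\begin{lemma}\label{lem.hom}
Let $\delta\in Z$, and let $p,q\in\PP_\kappa$ satisfy
$p\restr\delta=q\restr\delta$. There is a $\pi\in\Gamma_0$, trivial
below~$\delta$, such that $\pi p$ and $q$ are compatible.
\end{lemma}

\begin{proof}[Forcing two names apart]
We first prove an auxiliary statement. Let $\beta\ge\delta$, let
$p,q\in\PP_\beta$ have the same restriction to~$\delta$, and let $\tau$ and
$\tau'$ be real $\PP_\beta$-names such that $p$ forces
$\tau\notin L[G_\delta]$. We claim that there are an~$n$ and extensions $p'$
of~$p$ and $q'$ of~$q$ in~$\PP_\beta$, again with the same restriction
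to~$\delta$, such that $p'$ decides $\tau(n)$ and $q'$ decides $\tau'(n)$, with
different values.

There are an $n$ and extensions $p_0$ and $p_1$ of $p$ such that $p_i$ forces
$\tau(n)=i$, while $p_0\restr\delta$ and $p_1\restr\delta$ are compatible.
Otherwise $p$ would force
$$
\tau=\{n:\text{some $r\supseteq p$ in $\PP_\beta$ with
$r\restr\delta\in G_\delta$ forces $n\in\tau$}\},
$$
and this set is in $L[G_\delta]$. Let $s\in\PP_\delta$ extend both restrictions.
Extend $s\cup q$ to a condition $q'\in\PP_\beta$ that forces $\tau'(n)=j$ for
some~$j$, and put $p'=p_{1-j}\cup(q'\restr\delta)$. By~\eqref{eq.mix} these
conditions are as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.hom}]
We use induction on the least $\alpha\ge\delta$ with $p,q\in\PP_\alpha$. If
$\alpha=\delta$ then $p=q$. Otherwise $\alpha=\beta+1$ for some
$\beta\ge\delta$, since conditions are finite.

Let $T$ and $T'$ be the sets of subjects of the quadruples of stage $\beta$ in
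$p$ and~$q$ respectively. By (P2) and Lemma~\ref{lem.cc} the condition
$p\restr\beta$ forces $\tau\notin L[G_\delta]$ for all $\tau\in T$. Apply the
auxiliary statement to the pairs in $T\times T'$ in turn. We obtain
$p'\supseteq p\restr\beta$ and $q'\supseteq q\restr\beta$ in~$\PP_\beta$, with
$p'\restr\delta=q'\restr\delta$, such that for each pair $(\tau,\tau')$ there is
an~$n$ for which $p'$ gives $\tau(n)$ one value and $q'$ gives $\tau'(n)$ the
other.

The inductive hypothesis provides a $\pi\in\Gamma_0$, trivial below $\delta$,
and an $r\in\PP_\beta$ that extends $\pi p'$ and~$q'$. By the symmetry lemma
\begin{equation}\label{eq.apart}
r\Vdash\pi\tau\ne\tau'\qquad\text{for all $\tau\in T$ and $\tau'\in T'$.}
\end{equation}
Redefine $\pi(\beta)$ to be the finite set of those $n$ for which $p$ and $q$
assign opposite values to $c_\beta(n)$. This does not affect the action
on~$\PP_\beta$.

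We check that $r\cup\pi p\cup q$ is a condition. Its restriction to $\beta$
is~$r$. It satisfies (P1) by the choice of~$\pi(\beta)$. It inherits (P2) from
$\pi p$ and~$q$, as well as (P3) for two quadruples from the same one of these
conditions. For one quadruple from each, (P3) holds by~\eqref{eq.apart}.
\end{proof}

\begin{lemma}\label{lem.def}
Let $\delta\in Z$. Suppose that a set of ordinals is definable in $L[G]$ from
members of $L[G_\delta]$ and from sets that have names fixed by~$\Gamma_0$. Then
it belongs to $L[G_\delta]$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a sentence that mentions only $\PP_\delta$-names and names
fixed by~$\Gamma_0$. If $p$ forces~$\varphi$ then so does $p\restr\delta$.
Indeed, suppose that $q\supseteq p\restr\delta$ forces~$\neg\varphi$. Applying
Lemma~\ref{lem.hom} to $p\cup(q\restr\delta)$ and~$q$ we find a condition that
forces~$\varphi$ and is compatible with~$q$, which is impossible. So membership
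in our set can be read off from $G_\delta$ and the forcing relation of~$L$.
\end{proof}

The lemma also applies to well-ordered sequences of reals, as these are coded by
sets of ordinals.

\subsection{The model}

In $L[G]$ let
$$
N_\kappa=\HOD\bigl(D,(e,\langle D_\beta:\beta<\kappa\rangle)\bigr).
$$
Every member of $N_\kappa$ is definable from $e$, the sequence of the sets
$D_\beta$, and members of $L[G_\delta]$ for some $\delta\in Z$. We then say that
$\delta$ \emph{supports} it. By Lemmas~\ref{lem.cc} and~\ref{lem.def} the set of
reals of $N_\kappa$ is~$D$. We verify that $N_\kappa$ satisfies (a)--(d) of
Theorem~\ref{thm.main}. Statement~(a) follows from Lemma~\ref{lem.e} and
Proposition~\ref{prop.chain}.

\begin{proof}[Well-orderable sets of reals are countable]
A well-ordered sequence of reals that is supported by $\delta$ lies in
$L[G_\delta]$. Its range is contained in $D_{<\delta}$, hence in the countable
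set $e[c_\delta]$.
\end{proof}

\begin{proof}[There is no Vitali set and no Hamel basis]
Suppose that $\delta$ supports a set that meets each class of reals modulo
finite sets in exactly one point. The class of $c_\delta$ has a name that is
fixed by~$\Gamma_0$. By Lemma~\ref{lem.def} its chosen point is in
$L[G_\delta]$, and then so is~$c_\delta$, a contradiction.

A Vitali set would give such a selection. Together with an enumeration of~$\Q$
it well-orders every coset of~$\Q$, and the injection
$x\mapsto\sum_{n\in x}3^{-n}$ maps each class into a coset. A Hamel basis in
turn gives a Vitali set: take a basis vector that occurs in the expansion
of~$1$, and take the numbers in whose expansion it does not occur.
\end{proof}

\begin{proof}[There is no free ultrafilter on $\omega$]
Suppose $p$ forces that a definition with support $\delta$ yields a free
ultrafilter~$U$. We may assume that $p$ decides whether $c_\delta\in U$. Let
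$\rho\in\Gamma$ have value~$\omega$ at~$\delta$ and be trivial elsewhere. By
Lemma~\ref{lem.hom} there is a $\pi\in\Gamma_0$, trivial below~$\delta$, such
that $\pi\rho p$ is compatible with~$p$. The automorphism $\pi\rho$ fixes the
names in the definition of~$U$. So a common extension forces that $c_\delta$ and
a finite modification of its complement are both in~$U$ or both outside~$U$.
This is impossible.
\end{proof}

\begin{proof}[The Continuum Hypothesis fails]
Let $Y=\bigcup_{\gamma\in Z}(D_{\gamma+1}\setminus D_\gamma)$. This set is in
$N_\kappa$ and contains $c_\gamma$ for all $\gamma\in Z$. It is therefore
contained in no $L[G_\delta]$ with $\delta\in Z$, so it is uncountable
in~$N_\kappa$.

Suppose that $f:D\to Y$ is an injection supported by $\delta=(\lambda^+)^L$. By
Lemma~\ref{lem.def} the injective sequence
$\langle f(c_\beta):\beta<\delta\rangle$ belongs to $L[G_\delta]$. Its terms are
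in $Y\cap D_{<\delta}$, which is a subset of $D_{\lambda+1}$. But in
$L[G_\delta]$ the set $D_{\lambda+1}$ has cardinality at most $\card\lambda$,
whereas $\delta$ is a cardinal.
\end{proof}

If $\kappa$ is inaccessible in $L$ then $D$ consists of all reals of $L[G]$, and
so $N_\kappa$ satisfies~$\DC$. This finishes the proof of
Theorem~\ref{thm.main}.

\section{On larger schemes}\label{sec.larger}

We turn to Theorem~\ref{thm.class}(2). For $h=d$ take a model of $\ZFC$ in which
$2^{\aleph_0}=\aleph_{d-1}$. The pair $h=1$, $d=2$ is realized by~$N_\kappa$.
Two families of pairs remain. For both we use the standard fact that two
mutually generic extensions of a model have no new reals in common.

\subsection{The case \texorpdfstring{$d=h+1$}{d=h+1} with $h\ge2$}

Here we add an $\omega_{h-1}$-chain. This is easier than before, because the
enumerations can be added without creating reals.

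Work in $L$, and put $\nu=\omega_{h-1}$ and $\kappa=\omega_h$. Let $\CC$ add
Cohen reals indexed by $\kappa\times\nu$, and let $\CC_\alpha$ be the part
indexed by $\alpha\times\nu$. If $G$ is generic for~$\CC$ then the \emph{rank}
of a real is the least~$\alpha$ for which it is in $L[G\cap\CC_\alpha]$.

An entry of stage $\alpha<\kappa$ is now a quintuple
$(\alpha,r,\tau,\xi,\sigma)$, where $r\in\CC_\alpha$, $\xi<\nu$, both $\tau$ and
$\sigma$ are countable real $\CC_\alpha$-names, and $r$ forces that $\tau$ has
rank~$\alpha$. It \emph{clashes} with $(\alpha,r',\tau',\xi,\sigma')$ if some
common extension of $r$ and $r'$ forces $\tau=\tau'$ and $\sigma\ne\sigma'$. Let
$\TT$ consist of the sets of fewer than~$\nu$ entries no two of which clash,
ordered by reverse inclusion.

The forcing $\TT$ is closed under unions of chains of length less than~$\nu$.
There are at most~$\nu$ entries of each stage, and entries of different stages
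never clash. As $\nu^{<\nu}=\nu$, the $\Delta$-system lemma shows that $\TT$ has
the $\kappa$-chain condition. Let $G\times H$ be generic for $\CC\times\TT$.
Adding $H$ first we see that cardinals are preserved, and that all reals are
in~$L[G]$, since their countable $\CC$-names are in~$L$. In particular
$2^{\aleph_0}=\kappa$ in the extension.

Put $e(\tau^G,\xi)=\sigma^G$ whenever $(\alpha,r,\tau,\xi,\sigma)\in\bigcup H$
and $r\in G$. This defines a function, because there are no clashes. To see that
it is total let $(s,F)$ be a condition such that the restriction~$r$ of~$s$ to
$\CC_\alpha$ forces that the $\CC_\alpha$-name $\tau$ has rank~$\alpha$, and let
$\xi<\nu$. If $F$ has an entry $(\alpha,r',\tau',\xi,\sigma')$ such that some
common extension of $s$ and~$r'$ forces $\tau=\tau'$, we pass to that extension.
If it has none, we can add $(\alpha,r,\tau,\xi,\tau)$ to~$F$. We can also add
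any entry $(\alpha,r,\tau,\xi',\sigma)$ with $\xi'$ unused. Hence for $x$ of
rank~$\alpha$ the set $e[x]$ consists of all reals of rank at most~$\alpha$, and
$e$ is a $\nu$-chain.

\begin{proof}[Homogeneity]
Fix $\delta<\kappa$. The \emph{lower part} of a condition consists of its part
in~$\CC_\delta$ and its entries of stage at most~$\delta$. The permutations of
$\kappa\times\nu$ that preserve first coordinates act on $\CC\times\TT$ and fix
the canonical name for~$e$.

Let $p$ and $q$ have the same lower part. Each mentions fewer than $\nu$ indices
from $\kappa\times\nu$. So there is such a permutation~$\pi$, equal to the
identity on $\delta\times\nu$, for which $\pi p$ and~$q$ mention no common index
outside $\delta\times\nu$. An entry of stage $\alpha>\delta$ in~$\pi p$ cannot
clash with one in~$q$: by mutual genericity a common value of the names $\tau$
and~$\tau'$ would have rank at most~$\delta$. Hence $\pi p$ and~$q$ are
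compatible.
\end{proof}

Let $N=\HOD(\mathcal P(\omega),e)$. It satisfies $\ZF+\DC$ and has the same
cardinals as~$L$. As in Lemma~\ref{lem.def}, each set of ordinals in~$N$ belongs,
for some~$\delta$, to the extension of~$L$ by the lower parts. The reals of that
extension are those of $L[G\cap\CC_\delta]$, and there are at most~$\nu$ of
them. So in~$N$ the cardinal~$\kappa$ does not embed in~$\I$, and $\I$ cannot be
well-ordered. On the other hand $\nu$ does embed, since $e[x]$ is well-orderable
and has cardinality~$\nu$ when $x$ has rank~$1$.

There is a scheme of size $h$ on $\nu$ in $L$. So in $N$ there is one of size
$h+1$ on~$\I$, by Proposition~\ref{prop.chain}. There is no smaller one, by
Theorem~\ref{thm.class}(1).

\subsection{The case $d\ge h+2$}\label{sec.generic}

Now there is enough room to glue schemes together. The following lemma is a
version of the disjoint amalgamation used in~\cite{BKL}.

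\begin{lemma}\label{lem.glue}
Let $X$ have a scheme $\theta$ of size $k$, and let $n\le d-k$. Suppose that
$\eta_1$, \dots, $\eta_n$ are schemes of size~$d$ on subsets $X_1$, \dots, $X_n$
of~$X$, any two of which agree where both are defined. Then they have a common
extension to a scheme of size~$d$ on~$X$.
\end{lemma}

\begin{proof}
Put $\eta(B)=\theta^*(B)$ if $B\in[X]^d$ is contained in no $X_i$. Suppose that
$A\in[X]^{d+1}$ is contained in no~$X_i$, and pick $a_i\in A\setminus X_i$ for
each~$i$. At least $k+1$ points of~$A$ have not been picked, so one of them,~$x$,
is in $\theta^*(A\setminus\{x\})$. The set $A\setminus\{x\}$ is still contained
in no~$X_i$, hence $x\in\eta(A\setminus\{x\})$.
\end{proof}

Write $m=d-h\ge2$ and work in $L$. If $h\ge2$ let $\kappa=\omega_h$, and if
$h=1$ let $\kappa$ be inaccessible. Let $\mu>\kappa$ be a cardinal. Let $\CC$ be
the finite-support product, indexed by $\mu\times\kappa$, whose factor
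at~$(i,j)$ is the collapse $\operatorname{Col}(\omega,i)$ if $h=1$ and
$\omega\le i<\kappa$, and adds a Cohen real $c_{i,j}$ otherwise. It has the
$\kappa$-chain condition, and $\kappa=\aleph_h$ in the extension~$L[G]$. Put
$$
w=\langle c_{0,j}:j<\omega_{h-1}\rangle
\qquad\text{and}\qquad
f(c_{i,j})=i\quad(\kappa\le i<\mu,\ j<\kappa).
$$

Call a constructible set $u\subseteq\mu\times\kappa$ \emph{small} if
$\card u<\kappa$ and it contains the indices used in~$w$. We write $M_u$ for the
extension of~$L$ by the part of~$G$ indexed by~$u$. This model has fewer
than~$\kappa$ reals. Call $u$ \emph{good} if in addition
$2^{\aleph_0}\le\aleph_h$ holds in~$M_u$. In that case $M_u$ has a scheme of size
$h+1$ on its reals.

If $h\ge2$ then all small sets are good. If $h=1$ then a small set becomes good
when we add one index whose factor collapses a cardinal at least as large as the
product over~$u$. Adding finitely many Cohen indices preserves goodness.

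In $L[G]$ let $\SSS$ be the set of schemes of size~$d$ on sets of fewer
than~$\kappa$ reals, ordered by extension. By the chain condition each member
of~$\SSS$ lies in some~$M_u$. The forcing~$\SSS$ is countably closed, so it adds
no reals. Every set of fewer than~$\kappa$ reals has a scheme of size~$h$
in~$L[G]$, so Lemma~\ref{lem.glue} applies there with $n\le m$. In particular
the union of a generic filter~$H$ is a scheme~$\eta$ of size~$d$ on all reals.
In $L[G][H]$ let
$$
N=\HOD\bigl(\mathcal P(\omega),(\eta,f,w)\bigr).
$$

A member of $\SSS$ is \emph{full for $u$} if it belongs to $M_u$ and is a scheme
on the set of all reals of~$M_u$. Such conditions are balanced in the sense
of~\cite{LZ}, and the next proof follows the pattern of that book.

\begin{lemma}\label{lem.full}
Let $u$ be small and let $q\in H$ be full for $u$. Every set of ordinals that is
definable in $L[G][H]$ from $\eta$, $f$ and members of~$M_u$ belongs to~$M_u$.
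\end{lemma}

\begin{proof}
We force over $M_u$ with the factors of $\CC$ outside~$u$. Let $\varphi$ be a
sentence about $\eta$, $f$ and members of~$M_u$. It suffices to show that the
trivial condition forces `$q\Vdash_\SSS\varphi$' or forces
`$q\Vdash_\SSS\neg\varphi$'.

If not, there are conditions $s_0$ and $s_1$ and names $\dot q_0$ and $\dot q_1$
such that $s_l$ forces $\dot q_l$ to be an extension of~$q$ in~$\SSS$, while
$s_0$ forces `$\dot q_0\Vdash_\SSS\varphi$' and $s_1$ forces
`$\dot q_1\Vdash_\SSS\neg\varphi$'. We may assume that $s_l$ and $\dot q_l$
involve only a set~$v_l$ of fewer than~$\kappa$ indices. The permutations of
$(\mu\times\kappa)\setminus u$ that preserve first coordinates fix the name
for~$f$. After applying one of them to $s_0$ and~$\dot q_0$ we may assume that
$v_0$ and $v_1$ are disjoint.

In an extension by a filter that contains $s_0\cup s_1$ the underlying sets of
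$q_0$ and~$q_1$ meet exactly in the reals of~$M_u$, by mutual genericity. On
these reals both schemes equal~$q$. As $m\ge2$, Lemma~\ref{lem.glue} gives a
common extension in~$\SSS$, and this forces both $\varphi$ and~$\neg\varphi$.
\end{proof}

Given a real $z$ and $q\in\SSS$ take a good $u$ with $z,q\in M_u$. Inside~$M_u$
Lemma~\ref{lem.glue} applies with $n\le m-1$, so $q$ extends to a condition that
is full for~$u$. By genericity and Lemma~\ref{lem.full} every set of ordinals
in~$N$ belongs to some~$M_u$.

It follows that $\kappa$ does not embed in $\I$ in~$N$, and that the cardinals
of~$L$ from~$\kappa$ upward are cardinals in~$N$. If $h\ge2$ then so are the
smaller ones. If $h=1$ then all ordinals below~$\kappa$ are countable in~$N$, as
$N$ contains all reals. In both cases $\kappa$ is the $\aleph_h$ of~$N$, and $w$
shows that $\aleph_{h-1}$ embeds in~$\I$. The function~$f$ shows that $\I$ maps
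onto~$\mu$, so $\I$ cannot be well-ordered. By taking $\mu$ large we make $\I$
map onto any prescribed~$\omega_\gamma$. One point remains.

\begin{proof}[There is no scheme of size $d-1$ in $N$]
Suppose that $\theta$ is such a scheme, definable from $\eta$, $f$, $w$,
ordinals and a real~$z$.

Let $q\in\SSS$. Take a good $u$ with $z,q\in M_u$ and distinct Cohen indices
$t_0$, \dots, $t_{m-1}$ outside~$u$. For a proper subset~$s$ of
$m=\{0,\dots,m-1\}$ put $u(s)=u\cup\{t_i:i\in s\}$. The reals common to
$M_{u(s)}$ and $M_{u(s')}$ are those of $M_{u(s\cap s')}$.

By recursion on $\card s$ choose conditions $q_s$, full for $u(s)$, such that
$q_\emptyset$ extends~$q$ and $q_s$ extends $q_{s\setminus\{i\}}$ for all
$i\in s$. At each step there are at most $m-1$ schemes to be extended, and they
agree on their overlaps, so Lemma~\ref{lem.glue} applies in~$M_{u(s)}$. A last
application, in~$L[G]$, gives a common extension of the $m$ conditions
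$q_{m\setminus\{i\}}$. As $q$ was arbitrary, $H$ contains a condition obtained
in this way. Fix one, with its $u$ and $t_0$, \dots,~$t_{m-1}$.

Apply Lemma~\ref{lem.extra} in $N$ to the scheme $\theta$, the range $W$
of~$w$, and $A=\{c_{t_i}:i<m\}$. This is allowed, because $(d-1)-(h-1)=m$. Some
$c_{t_i}$ belongs to the finite set
$\theta\bigl((A\setminus\{c_{t_i}\})\cup E\bigr)$, where $E\subseteq W$. This
makes $c_{t_i}$ definable from $\eta$, $f$ and members of
$M_{u(m\setminus\{i\})}$. By Lemma~\ref{lem.full} it belongs to that model, over
which it is a Cohen real. This is a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm.class}.

\section{Borel considerations}\label{sec.Borel}

\subsection{A Borel learning function}

In Section~\ref{sec.main} the inaccessibility of $\kappa$ was needed only
for~$\DC$. We now stop the construction at~$\omega_\omega$, as Feferman and
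Levy~\cite{FL} did with the collapse.

\begin{proof}[Proof of Theorem~\ref{thm.Borel}]
Let $\kappa=\omega_\omega^L$. We have seen that $N_\kappa$ satisfies $\ZF$ and
(a)--(d). The increasing sequence $\langle D_{\omega_n^L}:n\in\omega\rangle$
belongs to~$N_\kappa$, its terms are countable there by Lemma~\ref{lem.e}, and
its union is the set of all reals. So in~$N_\kappa$ every subset of every
power~$\I^m$ is a countable union of countable sets, and hence belongs to the
$\sigma$-algebra generated by the open sets. In particular the learning function
provided by~(a) is Borel measurable on each~$\I^m$.
\end{proof}

There is no conflict with~\cite{Hart}. The proof there rests on the Baire
property of Borel sets, which requires some countable choice. Nor is our
function an algorithm: it is measurable because in this model all sets are
Borel.

\subsection{Some choice remains}\label{sec.remains}

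Under $\DC$ a learning function is still a pathological object. Hart's argument
extracts from it a set without the Baire property, and Pestov~\cite{Pes} gave
the analogue for Lebesgue measure. So there is none in Solovay's
model~\cite{Sol}, where every uncountable set of reals is equinumerous
with~$\I$. Together with Theorem~\ref{thm.main} this shows that, over $\ZF+\DC$
and granted an inaccessible cardinal, neither of learnability and this form of
the Continuum Hypothesis implies the other.

A scheme of size $2$ does make $\I$ a union of $\aleph_1$ countable sets,
given~$\DC$. Let $e$ be an $\omega$-chain and let $g$ map $\I$ onto~$\omega_1$;
such a map exists in~$\ZF$. The sets
$I_\alpha=\{x:g[e[x]]\subseteq\alpha\}$ cover~$\I$, and
$I_\alpha\subseteq e[y]$ whenever $g(y)=\alpha$. Solovay's model has no such
cover, and balanced forcing adds no well-ordered sequences of its members
\cite[Chapter~9]{LZ}. This is why the method of Section~\ref{sec.generic} cannot
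replace that of Section~\ref{sec.main}.

Finally, our model separates two classical geometric equivalents of~$\CH$.
Davies~\cite{Dav} showed in $\ZFC$ that $\CH$ holds if and only if the plane is
the union of sets $A_0$, $A_1$ and~$A_2$ that are finite on vertical lines, on
horizontal lines and on lines of slope~$1$ respectively.

Such a covering yields a Vitali set in~$\ZF$. The points $(x,y)\in A_2$ with
$y-x\in\Q$ can be enumerated, and their first coordinates provide
representatives for the cosets of~$\Q$ that they meet. For any other coset~$C$
and $x\in C$ the set
$$
F(x)=\{y\in C:(x,y)\in A_0\text{ or }(y,x)\in A_1\}
$$
is finite, and $y\in F(x)$ or $x\in F(y)$ for all $x,y\in C$. By counting pairs,
at most $2k+1$ points of~$C$ satisfy $\card{F(x)}\le k$. So we can select the
least point of~$C$ at which $\card{F(x)}$ is minimal.

Thus in the model of Theorem~\ref{thm.main} Sierpi\'nski's decomposition exists
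and Davies's covering does not.

\end{document}
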